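\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\dg}{\dagger}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}_{n,k}}
\newcommand{\g}{\mathfrak{g}_{n,k}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Num}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\title{Determinant constraints and number-conserving\\ quantum control landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The traps of the trace fidelity on $\mathcal{SU}(N)$ differ from a special unitary target only by a global phase, and a phase-insensitive fidelity removes them. We show that this remedy fails for $n\geq 3$ qubits under number-conserving $k$-local controls, $2\le k\le n$. For a reachable target, the phase-insensitive gate fidelity is free of kinematic traps if and only if $k=n$. For $k<n$, large $n$ and any number-conserving target, it has $e^{\Theta(n(n-k))}$ nondegenerate local maxima. For fixed $k$ we find their number up to a factor $1+o(1)$, and almost all of them have fidelity $4/\pi^2+o(1)$. If one qubit is an ancilla of fixed polarization $\delta<1$ and $k<n$, the set of locally maximal values of the entanglement fidelity converges to $[\delta,1]$ as $n\to\infty$. For $\delta=1$ there are no kinematic traps.
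\end{abstract}

\section{Introduction}

On the unitary group $\mathcal U(N)$, every local maximum of the trace fidelity $\operatorname{Re}\tr(A^\dg U)$ is global \cite{RHR}. One determinant constraint changes this. De Fouquieres and Schirmer \cite{FS} found traps on $\mathcal{SU}(N)$. Birtea, Ca\c su and Com\u anescu \cite{BCC} classified the critical points for special unitary targets and showed that traps exist exactly when $N\geq5$. These traps are the matrices $e^{2\pi\imath j/N}A$ with $0<|j|<N/4$, so they all implement the correct gate. It is pointed out in \cite{FS} that they are harmless for this reason, and that the cost function $|\tr(A^\dg U)|^2$ removes them.

We ask how much damage the same mechanism can do when there are several determinant constraints. Such constraints arise whenever local interactions conserve the number of excitations, as Marvian \cite{Mar} discovered. The roots of unity then become relative phases between sectors, and these are observable.

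Consider $n\geq3$ qubits and put $N=2^n$. The $m$-th \emph{sector} is spanned by the strings $z\in\{0,1\}^n$ of weight $|z|=m$ and has dimension $d_m=\binom nm$. An operator is \emph{number-conserving} if it preserves every sector. It is \emph{$k$-local} if it is a sum of terms acting on at most $k$ qubits each. We study the system
\begin{equation}\label{control}
\imath\hbar\dot U(t)=\Big(H_0+\sum_i u_i(t)H_i\Big)U(t),\qquad U(0)=\Id_N,
\end{equation}
whose Hamiltonians are number-conserving and $k$-local, with $2\le k\le n$. Let $\G$ be the group generated by all such Hamiltonians. We assume controllability: the endpoint map $\mathrm{End}(\bar u)=U_{\bar u}(T)$, defined on square integrable controls, reaches every element of $\G$ up to a global phase.

For a number-conserving unitary target $A$, the \textbf{quantum control landscape} is $J=F_\delta\circ\mathrm{End}$, where
\begin{equation}\label{fid}
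F_\delta:\G\to[0,1],\qquad F_\delta(U)=\frac1{N^2}\big|\tr(\sigma A^\dg U)\big|^2,\qquad \sigma=\Id_N+\delta Z_n .
\end{equation}
Here $0\le\delta\le1$ and $Z_n$ is the Pauli matrix $Z$ on the last qubit. Thus $F_0$ is the usual phase-insensitive \textbf{gate fidelity}. In general, $F_\delta$ is the entanglement fidelity of $A^\dg U$ for the input state $\sigma/N$, in which the last qubit is an ancilla of polarization $\delta$. A \textbf{trap} is a local maximum that is not global. Traps of $F_\delta$ are called \emph{kinematic} and traps of $J$ \emph{dynamic}. Local maxima are counted, and their nondegeneracy is understood, modulo the global phase.

The closest work on these groups concerns reachability. It is shown in \cite{Mar} that one clean ancilla restores universality, and the distance from forbidden gates to reachable ones is studied in \cite{Dia}. On the side of landscapes, weighted and phase-insensitive fidelities on $\mathcal U(N)$ are analyzed in \cite{DHR}. Traps for irreducible representations of $\mathcal{SU}(2)$ and $\mathcal{SU}(3)$ are studied in \cite{WHR}. We borrow from the theory of Kuramoto networks the idea of labelling equilibria by winding vectors and counting them by a volume \cite{DCJ,Fer}. Our asymptotic count adapts the idea of the Kac--Rice formula to a deterministic function.

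We will prove the following for $2\le k<n$.
\begin{itemize}
\item For every target in $\G$, the gate fidelity has a trap of fidelity $1/2$.
\item For large $n$, the gate fidelity has between $e^{n(n-k)/5}$ and $e^{2n(n-k)}$ nondegenerate local maxima. For fixed $k$ their number is asymptotic to $C_k\,n^{(1-k^2)/4}\,2^{-n}\prod_m\binom nm$, with $C_k$ explicit, and almost all have fidelity $4/\pi^2+o(1)$.
\item Every local maximum of $F_\delta$ has value at least $\delta-2^{3-n}$, and the term $\delta$ is optimal as $n\to\infty$. A pure ancilla removes all kinematic traps. For fixed $\delta<1$ and large $n$, at least $e^{n(n-k)/5}$ local maxima remain.
\end{itemize}
We do not estimate the probability that a given algorithm ends in a trap.

\section{Optimization on the group $\G$}

We write number-conserving operators in blocks, $U=\bigoplus_{m=0}^nU_m$, and denote by $P_k$ the real polynomials of degree at most $k$. By \cite{Mar}, for $2\le k\le n$ the skew-Hermitian, number-conserving, $k$-local operators generate the Lie algebra\footnote{Here is the short argument. Let $\mathfrak s_{ab}\cong\mathfrak{su}(2)$ act on the states $01,10$ of two qubits $a,b$. Brackets with $\imath Z_aZ_c$, followed by further brackets, give $\mathfrak s_{ab}\otimes D$ for every real diagonal $D$ on the other qubits. These generate $\bigoplus_m\mathfrak{su}(d_m)$, since transpositions connect the strings of equal weight. Commutators have traceless blocks, and the normalized block traces of the $k$-local Hamiltonians are exactly the elements of $P_k$.}
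$$\g=\Big\{\bigoplus_m\big(\Omega_m+\imath p(m)\Id_{d_m}\big)\ \Big|\ \Omega_m\in\mathfrak{su}(d_m),\ p\in P_k\Big\}.$$
Hence a number-conserving unitary $U$ lies in $\G$ if and only if there is $p\in P_k$ with $\det U_m=e^{\imath d_mp(m)}$ for all $m$.

To turn this into constraint equations, put $r=n-k$, $\Delta=\diag(d_0,\dots,d_n)$, and define the matrix $B$ by
$$B_{lm}=(-1)^m\binom ml,\qquad 0\le l<r,\quad 0\le m\le n.$$

\begin{lem}\label{constraints}
Any $r$ consecutive columns of $B$ form a matrix of determinant $\pm1$, and $\ker B=\{(d_mp(m))_m\mid p\in P_k\}$. A number-conserving unitary $U$ lies in $\G$ if and only if
\begin{equation}\label{det}
\prod_{m=0}^n(\det U_m)^{B_{lm}}=1,\qquad 0\le l<r.
\end{equation}
\end{lem}

\begin{proof}
The first claim follows from the Vandermonde determinant, since $\binom ml$ has leading coefficient $1/l!$. The sum $\sum_m(-1)^md_mq(m)$ vanishes for every polynomial $q$ of degree less than $n$. This gives one inclusion in the second claim, and the dimensions agree. Finally, $B\Z^{n+1}=\Z^r$, so $B\varphi\in2\pi\Z^r$ if and only if $\varphi\in\ker B+2\pi\Z^{n+1}$.
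\end{proof}

\subsection{Critical points and the Hessian}

We substitute $W=A^\dg U$ and work on the coset $\Cs=A^\dg\G$. Its tangent space at $W$ is $\g W$. The reduced cost function is
$$\widehat G:\Cs\to\R,\qquad \widehat G(W)=\operatorname{Re}\tr(\sigma W).$$

The function $F_\delta$ is real analytic on a connected manifold. It is not identically zero, because $\tr(\sigma W)$ is a nonconstant function of the block $W_1$. So $F_\delta$ is positive at each local maximum, and there we fix the global phase by requiring $\tr(\sigma W)>0$. On the hypersurface defined by this condition,
$$\widehat G(e^{\imath\varphi}W)=N\cos\varphi\,\sqrt{F_\delta(AW)}.$$
Consequently, \textbf{the local maxima of $F_\delta$ correspond to the local maxima of $\widehat G$ with positive value, and nondegenerate maxima correspond to nondegenerate maxima.} A nondegenerate local maximum of $\widehat G$ always has positive value, as one sees by varying the global phase.

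Write $W\sigma=X+\imath Y$ with $X,Y$ Hermitian. For $\Omega\in\g$, the first two derivatives of $\widehat G(e^{t\Omega}W)$ at $t=0$ are
\begin{equation}\label{der}
\tr(\imath\Omega Y)\qquad\text{and}\qquad\tr(\Omega^2X).
\end{equation}
This gives a weighted block version of the conditions in \cite{BCC}.

\begin{prop}\label{crit}
\begin{enumerate}[(i)]
\item $W\in\Cs$ is critical for $\widehat G$ if and only if $Y=\bigoplus_m\mu_m\Id_{d_m}$ with $\mu=B^Tv$ for some $v\in\R^r$. For $r=0$ this means $\mu=0$.
\item At a critical point, the $m$-th sector has an orthonormal basis of common eigenvectors of $\sigma$ and $X$. Their eigenvalues $\sigma_j,\lambda_j$ satisfy $\lambda_j^2=\sigma_j^2-\mu_m^2$.
\item At a local maximum, $\lambda_i+\lambda_j\geq0$ for $i\neq j$ in the same sector. The inequality is strict if the maximum is nondegenerate.
\item A critical point with $X$ positive definite is a nondegenerate local maximum.
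\end{enumerate}
\end{prop}

\begin{proof}
The first derivative vanishes on $\bigoplus_m\mathfrak{su}(d_m)$ exactly when the blocks of $Y$ are scalars $\mu_m$. It then vanishes on $\g$ exactly when $\mu\perp\ker B$. This proves (i). In that case $X$ and $Y$ commute, so $\sigma^2=(W\sigma)^\dg W\sigma=X^2+Y^2$, which gives (ii). The rotation in the plane of two eigenvectors has second derivative $-(\lambda_i+\lambda_j)$, which gives (iii). For (iv), note that $\Omega^2=-\Omega^\dg\Omega$.
\end{proof}

\subsection{Construction of local maxima}

Assume $k<n$. The \emph{winding vector} of $x=(x_z)\in\R^N$ is
$$\omega(x)=\frac1{2\pi}B\Big(\sum_{|z|=m}x_z\Big)_{0\le m\le n}\in\R^r.$$
By \eqref{det}, $\diag(e^{\imath x_z})\in\Cs$ if and only if $\omega(x)\in\beta+\Z^r$, where $\beta$ depends only on $A$. Let $I\subset\{1,\dots,n-1\}$ consist of $r$ consecutive indices carrying the $r$ largest $d_m$, and let $B_I$ be the corresponding submatrix. By Lemma \ref{constraints}, $Q=B_I[-\frac12,\frac12)^r$ is a fundamental domain of $\Z^r$.

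The next lemma shows that a solution of the critical point equations can be moved onto $\Cs$, whatever the target is. We write $\sigma_z=1\pm\delta$ for the diagonal entries of $\sigma$.

\begin{lem}\label{round}
Fix $\delta<1$ and $\gamma<\pi/2$, and let $n\geq n_0(\delta,\gamma)$. Suppose that $x\in[-\gamma,\gamma]^N$ and $v\in\R^r$ satisfy
\begin{equation}\label{sine}
\sigma_z\sin x_z=(B^Tv)_{|z|}\quad\text{for all }z.
\end{equation}
Then there is $y\in(-\frac\pi2,\frac\pi2)^N$ such that $\diag(e^{\imath y_z})$ is a nondegenerate local maximum of $\widehat G$ on $\Cs$, with
$$\omega(y)\in\omega(x)+Q,\qquad \|y-x\|_2=O_{\delta,\gamma}(n^{-1/2}).$$
\end{lem}

\begin{proof}
Choose $t\in[-\frac12,\frac12)^I$ with $\omega(x)+B_It\in\beta+\Z^r$. Put $e_z=2\pi t_m/d_m$ if $|z|=m\in I$, and $e_z=0$ otherwise. Then $\omega(e)=B_It$ and
$$\|e\|_2^2\le\pi^2\sum_{m=1}^{n-1}\frac1{d_m}=O(1/n).$$

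Let $\Phi(y)=\sum_z\sigma_z\cos y_z$, $\eta=(\pi/2-\gamma)/2$ and $c=(1-\delta)\sin\eta$. On the ball $\|y-x\|_2\le\eta$, the Hessian of $\Phi$ lies between $-2\Id$ and $-c\Id$. By \eqref{sine}, $\nabla\Phi(x)\perp\ker\omega$. Hence $\Phi(x)+\langle\nabla\Phi(x),y-x\rangle$ has a constant value $b$ on the affine space $x+e+\ker\omega$. On the intersection of this space with the ball,
$$\Phi(y)\le b-\tfrac c2\|y-x\|_2^2,\qquad \Phi(x+e)\geq b-\|e\|_2^2.$$
A maximizer $y$ of $\Phi$ on the intersection therefore satisfies $\|y-x\|_2^2\le2\|e\|_2^2/c$. For large $n$ it is interior to the ball, so $\nabla\Phi(y)\perp\ker\omega$. Thus $y$ satisfies \eqref{sine} with another $v$. Since $X=\diag(\sigma_z\cos y_z)$ is positive definite, Proposition \ref{crit} (i) and (iv) apply.
\end{proof}

\section{The gate fidelity problem on $\G$}

\subsection{Kinematic traps when the target is reachable}

The traps of \cite{BCC} for the dimension $2^{k+1}$ reappear on $\G$, with the parity operator $Z^{\otimes n}$ in place of the identity.

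\begin{thm}\label{explicit}
Let $A\in\G$. If $2\le k<n$, then for every integer $j$ with $0<|j|<2^{k-1}$ the gate
$$A\exp\Big(\frac{2\pi\imath j}{2^{k+1}}Z^{\otimes n}\Big)$$
is a nondegenerate trap of $F_0$, with value $\cos^2(\pi j/2^k)$. For $j=2^{k-2}$ this value is $1/2$. If $k=n$, then $F_0$ has no traps.
\end{thm}

\begin{proof}
Let $t=2\pi j/2^{k+1}$ and $W=\exp(\imath tZ^{\otimes n})$, so that $W_m=e^{\imath t(-1)^m}\Id_{d_m}$. Expanding $(1-2)^m$, as is customary for phase polynomials of circuits, gives
$$t(-1)^m\equiv t\sum_{l\le k}(-2)^l\binom ml\pmod{2\pi}.$$
Hence $W\in\G=\Cs$. The vector $\mu_m=(-1)^m\sin t$ is a multiple of the first row of $B$, and $X=\cos t\,\Id_N$ is positive definite. So $W$ is a nondegenerate local maximum, with fidelity $\cos^2t<1=F_0(A)$.

If $k=n$, a critical point has $Y=0$ and $\lambda_j=\pm1$. The phase of each eigenvector can be varied separately, so $\lambda_j=1$ at a local maximum.
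\end{proof}

\subsection{The number of local maxima}

From now on $A$ is any number-conserving unitary. Let $\Num_\delta$ be the number of nondegenerate local maxima of $F_\delta$.

For $\delta=0$, the $\lambda_j$ of a sector have equal absolute values. By Proposition \ref{crit} (iii), a nondegenerate local maximum therefore has scalar blocks, $W=\bigoplus_me^{\imath\theta_m}\Id_{d_m}$. Choose $\alpha_m$ with $e^{\imath d_m\alpha_m}=\det A_m^\dg$. Such a $W$ lies in $\Cs$ exactly when $\theta$ lies in
$$\mathcal T=\Big\{\theta\in(\R/2\pi\Z)^{n+1}\ \Big|\ \exists p\in P_k\ \forall m:\ \theta_m\in\alpha_m+p(m)+\tfrac{2\pi}{d_m}\Z\Big\}.$$
Put $w_m=d_m/N$. By \eqref{der}, $\Num_0$ counts the $\theta\in\mathcal T$ such that $|\theta_m|<\pi/2$ for $0<m<n$ and
\begin{equation}\label{reduced}
\sum_mw_m\,p(m)\sin\theta_m=0,\qquad \sum_mw_m\,p(m)^2\cos\theta_m>0\qquad(0\ne p\in P_k).
\end{equation}
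The fidelity there is $f(\theta)^2$, where $f(\theta)=\sum_mw_m\cos\theta_m$. The sectors $m=0$ and $m=n$ are one-dimensional, and their cosines may be negative.

\begin{thm}\label{uniform}
Fix $\delta<1$. For $n\geq n_0(\delta)$, every $2\le k<n$ and every number-conserving target,
$$\Num_\delta\geq e^{n(n-k)/5}\qquad\text{and}\qquad \Num_0\le e^{2n(n-k)}.$$
\end{thm}

\begin{proof}
Let $E=\{v\in\R^r\mid\|B^Tv\|_2\le(1-\delta)/2\}$. Inscribing a cube in a ball gives
$$\vol E\geq\Big(\frac{1-\delta}{\sqrt r}\Big)^r\det(BB^T)^{-1/2}.$$
For $v\in E$, let $x(v)\in[-\frac\pi6,\frac\pi6]^N$ solve \eqref{sine}, and put $\Psi(v)=\omega(x(v))$. The derivative of $\arcsin(\mu/\sigma_z)$ in $\mu$ is at least $1/2$. So the Jacobian matrix of $\Psi$ is symmetric and at least $B\Delta B^T/4\pi$. In particular, $\Psi$ is injective on the convex set $E$.

By Lemma \ref{round}, $\Psi(E)$ is covered by the sets $\omega(y)-Q$ attached to the local maxima constructed there. Each of these sets has volume one. We have $B\Delta B^T\geq BB^T$, and the Cauchy--Binet formula gives $\det(B\Delta B^T)\geq\prod_{m\in I}d_m$. Therefore
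$$\Num_\delta\geq\vol\Psi(E)\geq\Big(\frac{1-\delta}{4\pi\sqrt r}\Big)^r\prod_{m\in I}d_m^{1/2}.$$
Stirling's formula gives $\sum_{m=0}^n\log d_m=n^2/2+O(n\log n)$. Since $I$ carries the largest terms, $\log\Num_\delta\geq rn/4-O_\delta(r\log n)$. This proves the lower bound.

For the upper bound, take $e^{\imath\theta_m}$ and $e^{-\imath\theta_m}$ as $2n+2$ complex unknowns. They satisfy $n+1$ quadratic equations and the $k+1$ linear equations from \eqref{reduced}. They also satisfy $r$ determinant equations, of degrees $\sum_md_m\binom ml=2^{n-l}\binom nl\le3^n$. The linearized determinant equations confine a variation of $\theta$ to $P_k$, where the quadratic form in \eqref{reduced} is definite. So the counted points are nonsingular solutions, and B\'ezout's theorem gives $\Num_0\le2^{n+1}3^{nr}\le e^{2nr}$ for $n\geq4$.
\end{proof}

For fixed locality, the leading term can be found exactly. It does not depend on the target.

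\begin{thm}\label{sharp}
Fix $k\geq2$. As $n\to\infty$, uniformly over number-conserving targets,
$$\Num_0=(1+o(1))\,C_k\,n^{(1-k^2)/4}\,2^{-n}\prod_{m=0}^n\binom nm,$$
where
$$C_k=2^{2k+3-k(k+1)/4}\,\pi^{-(k+1)/4}\prod_{j=0}^k\sqrt{j!}\,.$$
In particular $\Num_0=e^{n^2/2+O(n\log n)}$. All but a fraction $o(1)$ of these local maxima have fidelity $4/\pi^2+O(n^{-1/8})$.
\end{thm}

\begin{proof}
Put $s=k+1$. Constants may depend on $k$. Give $P_k$ the norm $\|p\|^2=\sum_mw_mp(m)^2$. An orthonormal basis consists of the Krawtchouk polynomials
$$K_j(|z|)=\binom nj^{-1/2}\mathsf e_j(2z_1-1,\dots,2z_n-1),\qquad 0\le j\le k,$$
where $\mathsf e_j$ is the elementary symmetric polynomial. The vector $K(m)=(K_j(m))_j\in\R^s$ has length $O(n^{k/2})$. Define
$$g(\theta)=\sum_mw_m\sin\theta_m\,K(m),\qquad h(\theta)=\sum_mw_m\cos\theta_m\,K(m)K(m)^T.$$
Along $P_k$, the gradient of $f$ is $-g$ and its Hessian is $-h$. Also $h_{00}=f$.

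\medskip
\textbf{I. The volume of $\mathcal T$.} Let $\Lambda_0\subset P_k$ be the lattice of integer-valued polynomials, with basis $\binom mj$. Let $\Lambda\supset\Lambda_0$ consist of the $p\in P_k$ with $d_mp(m)\in\Z$ for $0\le m\le n$. The components of $\mathcal T$ are translates of the flat torus $P_k/2\pi\Lambda_0$. The map
\begin{equation}\label{cover}
(P_k/2\pi\Lambda_0)\times\prod_m\Z/d_m\Z\to\mathcal T,\qquad (p,a)\mapsto\Big(\alpha_m+p(m)+\frac{2\pi a_m}{d_m}\Big)_m
\end{equation}
is a covering of degree $[\Lambda:\Lambda_0]$.

The polynomials $b_j(m)=\binom mj/\binom nj$ form a basis of $\Lambda$. Indeed, $d_mb_j(m)=\binom{n-j}{m-j}$ is an integer, vanishes for $m<j$, and equals $1$ for $m=j$. Since $\binom{|z|}j=\mathsf e_j(z)$, the polynomial $b_j$ equals $2^{-j}\binom nj^{-1/2}K_j$ plus terms of lower degree. Hence
\begin{equation}\label{volume}
\vol\mathcal T=(2\pi)^s\prod_{m=0}^nd_m\ \prod_{j=0}^k2^{-j}\binom nj^{-1/2}.
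\end{equation}

\textbf{II. Comparison with independent angles.} Let $\theta'$ be uniform on $\mathcal T$, sampled through \eqref{cover}. Let $e_0=e_n=0$, and let the other $e_m$ be uniform on $[-\pi/d_m,\pi/d_m]$, independently of each other and of $\theta'$. Then $\theta=\theta'+e$ is uniform on $(\R/2\pi\Z)^{n+1}$. To see this, note that given $p$ the angles $\theta_1,\dots,\theta_{n-1}$ are independent and uniform, and that $(p(0),p(n))$ is uniform modulo $2\pi$.

Since $w_m|e_m|\le\pi2^{-n}$, adding $e$ changes $g$ and $h$ by $O(n^{k+1}2^{-n})$. Put $\varepsilon=n^{-k-3}$. For large $n$, adding a polynomial with $\|p\|\le2\varepsilon$ changes each angle by at most $n^{-2}$. It therefore changes $h$ by at most $n^{-2}$ in operator norm.

Put $\eta_m=\pi/d_m+n^{-2}$ and
$$R_\pm=\{\theta\mid|\theta_m|<\pi/2\pm\eta_m\text{ for }0<m<n\}.$$
Then $\Prob(R_\pm)=(1+O(1/n))2^{1-n}$. Let $D_\rho$ be the ball of radius $\rho$ about the origin in $P_k\cong\R^s$. Lemma \ref{llt} in the Appendix gives, for $0<\rho\le\varepsilon$,
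\begin{align}
\Prob\big(\|h-\tfrac2\pi\Id_s\|>n^{-1/8}\mid R_\pm\big)&\le Ce^{-cn^{1/4}},\label{conc}\\
\Prob\big(|g|\le\rho\mid R_\pm\big)&=(1+o(1))\,\phi_n\vol D_\rho,\label{density}
\end{align}
where $\phi_n=2^{ks/4}(n/\pi)^{s/4}$.

\medskip
\textbf{III. Typical maxima.} Call a nondegenerate local maximum $\hat\theta$ \emph{typical} if $\|h(\hat\theta)-\frac2\pi\Id_s\|\le2n^{-1/8}$. Its fidelity is $4/\pi^2+O(n^{-1/8})$. The function $f$ is strictly concave on $\hat\theta+D_{2\varepsilon}$, so the balls $\hat\theta+D_\varepsilon$ around typical maxima are disjoint. Let $V$ be their union and $\Num'$ their number. Then
$$\Prob(\theta'\in V)=\Num'\vol D_\varepsilon/\vol\mathcal T.$$

If $\theta'\in V$, the estimates of step II show that $\theta\in R_+$ and $|g(\theta)|\le(\frac2\pi+3n^{-1/8})\varepsilon$. Conversely, suppose that
$$\theta\in R_-,\qquad\|h(\theta)-\tfrac2\pi\Id_s\|\le n^{-1/8},\qquad|g(\theta)|\le(\tfrac2\pi-3n^{-1/8})\varepsilon.$$
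Then $\|h-\frac2\pi\Id_s\|\le2n^{-1/8}$ on $\theta'+D_\varepsilon$, and $|g(\theta')|<(\frac2\pi-2n^{-1/8})\varepsilon$. It follows that $\langle g(\theta'+p),p\rangle>0$ when $\|p\|=\varepsilon$. So $f$ has an interior maximum $\hat\theta$ in this ball. Since $|\hat\theta_m-\theta_m|\le\eta_m$, we have $|\hat\theta_m|<\pi/2$ for $0<m<n$. Thus $\hat\theta$ is a typical maximum and $\theta'\in V$.

The bound in \eqref{conc} is smaller than every power of $n$. By \eqref{density}, the two implications therefore give
\begin{equation}\label{typical}
\Num'=(1+o(1))\,2^{1-n}\,\phi_n\,(2/\pi)^s\vol\mathcal T.
\end{equation}

\textbf{IV. The remaining maxima.} On a component of $\mathcal T$, in the coordinates given by the basis $\binom mj$, the function $f$ is a trigonometric polynomial of degree $O(n^k)$ in $s$ variables. By B\'ezout's theorem it has $O(n^{ks})$ nondegenerate critical points there.

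Choose one nondegenerate local maximum that is not typical in each component containing one. The $\varepsilon$-balls around the chosen points are disjoint. If $\theta'$ lies in one of them, then $\theta\in R_+$ and $\|h(\theta)-\frac2\pi\Id_s\|>n^{-1/8}$. By \eqref{conc},
$$\Num_0-\Num'\le Cn^{ks}\,\frac{\vol\mathcal T}{\vol D_\varepsilon}\,2^{-n}e^{-cn^{1/4}}=o(\Num').$$
Substituting \eqref{volume} and $\binom nj\sim n^j/j!$ in \eqref{typical} completes the proof.
\end{proof}

\subsection{The values of the local maxima}

By Theorem \ref{uniform}, an imperfect ancilla leaves exponentially many local maxima. Its polarization determines how low they can be.

\begin{thm}\label{values}
Let $n\geq3$, $2\le k\le n$, and let $A$ be a number-conserving unitary.
\begin{enumerate}[(i)]
\item Every local maximum of $F_\delta$ has value at least $\delta-2^{3-n}$.
\item Fix $\delta<1$. As $n\to\infty$, the set of values of $F_\delta$ at its local maxima converges to $[\delta,1]$ in Hausdorff distance, uniformly in $A$ and in $2\le k<n$.
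\item Every local maximum of $F_1$ has value $1$.
\end{enumerate}
\end{thm}

\begin{proof}
$(i)$ We may assume $\delta>0$. In a sector with $0<m<n$, the operator $\sigma$ has the eigenvalue $1+\delta$ with multiplicity $\binom{n-1}m$ and the eigenvalue $1-\delta$ with multiplicity $\binom{n-1}{m-1}$. Call the corresponding $\lambda_j$ \emph{large} and \emph{small}.

Proposition \ref{crit} (ii) gives $|\mu_m|\le1-\delta$. So the absolute value of a large $\lambda_j$ is at least $2\sqrt\delta$, and it strictly exceeds that of the small ones. By Proposition \ref{crit} (iii), the large $\lambda_j$ are positive. For $2\le m<n$ there are at least two small $\lambda_j$, and adding the inequalities for pairs shows that their sum is nonnegative. For $m=1$ the only small one is at least $-(1-\delta)$. The sectors $m=0$ and $m=n$ contribute at least $-2$ together. Hence
$$N\sqrt{F_\delta}=\tr X\geq2\sqrt\delta\,(2^{n-1}-1)-(1-\delta)-2\geq N\sqrt\delta-4,$$
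which implies (i).

$(ii)$ Fix $0\le\mu<1-\delta$ and put $x_z=\arcsin((-1)^{|z|}\mu/\sigma_z)$. This solves \eqref{sine}. Lemma \ref{round} gives a local maximum with
$$\sqrt{F_\delta}=\tfrac12\sqrt{(1+\delta)^2-\mu^2}+\tfrac12\sqrt{(1-\delta)^2-\mu^2}+o(1),$$
uniformly in $A$ and $k$. As $\mu$ varies, the main term takes every value in $(\sqrt\delta,1]$. Applying this to arbitrarily fine finite sets of values of $\mu$, and using (i) and $F_\delta\le1$, proves (ii).

$(iii)$ For $\delta=1$, the operator $\sigma$ has a kernel in every sector with $m\geq1$, so $\mu_m=0$ there. Since $\sum_md_m\mu_m=0$, also $\mu_0=0$. Thus $X^2=\sigma^2$. As in (i), the large eigenvalues equal $2$ for $0<m<n$. The eigenvalue $\lambda$ of $X$ in the sector $m=0$ is $\pm2$.

Let $\Omega$ be diagonal, with the entry $\imath$ in the sector $m=0$, the entry $\imath d_m$ at one string with $z_n=1$ in each other sector, and zeros elsewhere. Then $\Omega\in\g$, with $p=1$, and $\tr(\Omega^2X)=-\lambda$. So $\lambda=2$ at a local maximum, and $\tr X=N$.
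\end{proof}

The endpoint map is continuous and, by assumption, reaches every element of $\G$ up to a phase. Every control that ends at a kinematic trap is therefore a dynamic trap. For the quantum control problem, Theorems \ref{explicit}--\ref{values} give the following conclusion.

\begin{thm}
Assume that the system \eqref{control} is controllable on $\G$, with $n\geq3$ and $2\le k<n$, and that the target is number-conserving.
\begin{enumerate}[(i)]
\item If $\delta=0$ and the target is reachable, then $J$ has a trap with value $1/2$.
\item If $\delta=0$, $k$ is fixed and $n\to\infty$, then $J$ has traps with value $4/\pi^2+o(1)$ which implement $e^{n^2/2+O(n\log n)}$ gates that are distinct modulo the global phase.
\item If $\delta<1$ is fixed, then every number in $[\delta,1]$ is within $o(1)$ of the value of a trap of $J$ as $n\to\infty$.
\item If $\delta=1$, then there are no kinematic traps.
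\end{enumerate}
\end{thm}

\appendix
\section{Appendix}

We keep the notation of the proof of Theorem \ref{sharp}.

\begin{lem}\label{llt}
Fix $k$, and let $\theta$ be uniform on $R_+$ or on $R_-$. Then \eqref{conc} holds. Moreover, the density of $n^{1/4}g(\theta)$ converges uniformly to a centered Gaussian density whose value at the origin is $2^{ks/4}\pi^{-s/4}$. In particular, \eqref{density} holds.
\end{lem}

\begin{proof}
The angles are independent and uniform on symmetric intervals, whose half-lengths lie in $[\pi/4,\pi]$ for large $n$. Put $\xi=(2m-n)/\sqrt n$. For arguments $\pm1$ we have
$$\mathsf e_1\mathsf e_j=(j+1)\mathsf e_{j+1}+(n-j+1)\mathsf e_{j-1}.$$
So $K_j$ is a polynomial in $\xi$ whose coefficients converge to those of $\mathrm{He}_j/\sqrt{j!}$, where $\mathrm{He}_j$ is the monic Hermite polynomial. Also $w_m\le Cn^{-1/2}e^{-c\xi^2}$, and $w_m\sim\sqrt{2/(\pi n)}\,e^{-\xi^2/2}$ for bounded $\xi$.

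It follows that $\sum_mw_m^2|K(m)|^4=O(n^{-1/2})$. For $0<m<n$ we have $\mathbb E\cos\theta_m=2/\pi+O(\eta_m)$, and $w_0=w_n=2^{-n}$. Hence $\mathbb Eh=\frac2\pi\Id_s+O(n^{-2})$. Hoeffding's inequality, applied to each entry of $h$, gives \eqref{conc}.

Write $n^{1/4}g=\sum_ma_m\sin\theta_m$, with $a_m=n^{1/4}w_mK(m)$. The summands are centered and $\max_m|a_m|=O(n^{-1/4})$. By Riemann sums, the covariance matrix converges to
$$\Sigma_{ij}=\frac1{2\pi}\int_\R\frac{\mathrm{He}_i(\xi)\,\mathrm{He}_j(\xi)}{\sqrt{i!\,j!}}\,e^{-\xi^2}d\xi .$$
The monic orthogonal polynomials for the weight $e^{-\xi^2}$ have squared norms $\sqrt\pi\,j!\,2^{-j}$. So $\det\Sigma=(2\sqrt\pi)^{-s}2^{-ks/2}$, and the Gaussian density has the stated value at the origin. By Lindeberg's theorem the characteristic functions converge pointwise. By Fourier inversion, it remains to dominate them by an integrable function.

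Let $\chi_m(t)=\mathbb Ee^{\imath t\sin\theta_m}$. Uniformly for half-lengths in $[\pi/4,\pi]$, its modulus is at most $1-ct^2$ near zero and is bounded away from $1$ on compact sets avoiding zero. It is also $O(|t|^{-1/2})$, by van der Corput's lemma. Hence $|\chi_m(t)|\le(1+ct^2)^{-1/4}$ for all $t$, with a smaller $c$.

For a unit vector $u\in\R^s$, the polynomial $\sum_ju_j\mathrm{He}_j/\sqrt{j!}$ is nonzero. By compactness of the sphere, its modulus is at least $c$ on a subinterval of $[-1,1]$ of length $c$. So $|\langle a_m,u\rangle|\geq cn^{-1/4}$ for at least $c\sqrt n$ indices $m$. For all $u\in\R^s$ and large $n$, Bernoulli's inequality now gives
$$\prod_m|\chi_m(\langle a_m,u\rangle)|\le\big(1+c|u|^2n^{-1/2}\big)^{-c\sqrt n}\le(1+c'|u|^2)^{-s}.$$
The last function is integrable on $\R^s$.
\end{proof}

\end{document}
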